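# The sharp volume bound for improved estimation in a conditionally Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the least squares estimate can be improved, uniformly over a compact set $\Theta\subset\mathbb R^p$, under conditionally Gaussian noise. The unknown covariance matrix has eigenvalues at least $\lambda_*$ and expected maximal eigenvalue at most $K\lambda_*$, and we let $\lambda_*\to0$. Pchelintsev's shrinkage estimate then guarantees an asymptotic gain $(p-1)^2\lambda_*^2/d^2$, where $d$ is the radius of $\Theta$. We show that shrinkage along an optimal transport map guarantees the asymptotic gain $p^2(\omega_p/|\Theta|)^{2/p}\lambda_*^2$, where $|\Theta|$ is the volume and $\omega_p$ is the area of the unit sphere in $\mathbb R^{p+1}$. An example shows that no larger constant holds for all $\Theta$ and $K$, whatever estimate is used. For $p\ge2$ and large $K$, the ball is therefore not the hardest set of given volume, although it is when the covariance is known. For Lipschitz domains and any $K>1$, the asymptotic gain available with known covariance is attainable if and only if the domain is convex.

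**Keywords** Improved estimates · Conditionally Gaussian regression · Second order minimax risk · Optimal transport · Faber–Krahn inequality

**Mathematics Subject Classification (2020)** 62H12, 62C20, 62M10

## 1 Introduction

James and Stein (1961) showed how to improve the least squares estimate (LSE) of a Gaussian mean in dimension three or more. If the mean lies in a compact set, the improvement can be made uniform. For a known covariance $\lambda_*I_p$ its size is well understood. On a regular bounded domain $\Omega$, the largest uniform reduction of the quadratic risk is $(4\Lambda(\Omega)+o(1))\lambda_*^2$ as $\lambda_*\to0$, where $\Lambda(\Omega)$ is the first Dirichlet eigenvalue of the Laplacian (Levit 1980; Berkhin and Levit 1980; Bickel 1981). By the Faber–Krahn inequality, the ball allows the least improvement among domains of given volume.

Regression with pulse noise led Pchelintsev (2011) to a model with an unknown random covariance,
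$$Y=\theta+\xi,\qquad \mathrm{Law}(\xi\,|\,\mathcal G)=\mathcal N_p(0,\mathcal D),\qquad\theta\in\Theta. \tag{1.1}$$
Here $\Theta$ is compact, $\mathcal G$ is a $\sigma$-algebra, and $\mathcal D=\mathcal D(\mathcal G)$ satisfies

$(\mathbf C_1)$ $\ \lambda_{\min}(\mathcal D)\ge\lambda_*>0$ a.s.;

$(\mathbf C_2)$ $\ \mathbf E\lambda_{\max}(\mathcal D)\le a^*$.

He proved that, for $p\ge2$, an estimate $(1-c/\|Y\|)Y$ reduces the risk by at least $[(p-1)\lambda_*\gamma_p]^2$. The constant $\gamma_p$ tends to $1/d$ as $a^*\to0$, where $d=\max_{\Theta}\|\theta\|$. Extensions of this procedure also express the gain through the radius (Pchelintsev and Pergamenshchikov 2017).

This paper asks how far such a bound can be improved. We take $a^*=K\lambda_*$ and let $\lambda_*\to0$, which corresponds to a growing observation time. Theorem 2.1 replaces $(p-1)^2/d^2$ by the larger quantity $\kappa_*(|\Theta|)$, where
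$$\kappa_*(V)=p^2\Big(\frac{\omega_p}{V}\Big)^{2/p},\qquad \omega_p=\frac{2\pi^{(p+1)/2}}{\Gamma((p+1)/2)}. \tag{1.2}$$

For $p\ge2$ this is strictly less than the Faber–Krahn value, so one might suspect a loss in the proof. Our main result, Theorem 2.3, shows that there is none: on suitable smooth domains and for large $K$, no estimate exceeds (1.2) by more than an arbitrarily small fraction. The domains consist of small pieces joined by thin tubes. Noise with a large variance along a tube forces the shrinkage to be nearly monotone along it, so the tubes constrain the estimate while adding almost no volume. Theorem 2.7 shows that, among Lipschitz domains and for any $K>1$, ignorance of the covariance is asymptotically free exactly for the convex ones.

The method of Theorem 2.1, a transport map combined with the trace–determinant inequality, goes back to Gromov's proof of the isoperimetric inequality; see Cordero-Erausquin, Nazaret and Villani (2004), and Serre (2017) for positive matrix fields. The closest analytic result known to us is the volume bound of Berestycki, Nirenberg and Varadhan (1994) for principal eigenvalues. Cabré (2015) proves it, without a sharp constant, by applying the same matrix inequality to the logarithm of the eigenfunction.

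Section 2 contains the general results. Section 3 applies the estimate to regression with Ornstein–Uhlenbeck–Lévy noise. Section 4 finds the exact asymptotic gain on every convex body for a class of autoregressive noises. The lemmas are proved in the Appendix.

## 2 On the limits of improvement in a conditionally Gaussian regression

We write $|A|$ for the volume of a set, $A^r$ for its closed $r$-neighbourhood, and a prime for transposition. A domain is a connected open set. An estimate $\tilde\theta$ is a Borel function of $Y$, and its risk is compared with that of the LSE $Y$ through
$$\Delta(\theta)=\mathbf E_\theta\|\tilde\theta-\theta\|^2-\mathbf E_\theta\|Y-\theta\|^2 .$$
The largest uniform gain over a family $\mathcal Q$ of noise laws is
$$G(\Theta,\mathcal Q)=-\inf_{\tilde\theta}\ \sup_{\mathcal Q}\ \sup_{\theta\in\Theta}\Delta(\theta).$$
For $1\le K<\infty$, let $\mathcal Q(\lambda_*,K)$ consist of the laws in (1.1) that satisfy $(\mathbf C_1)$ and $(\mathbf C_2)$ with $a^*=K\lambda_*$. Put
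$$\kappa_K(\Theta)=\limsup_{\lambda_*\to0}\lambda_*^{-2}\,G\big(\Theta,\mathcal Q(\lambda_*,K)\big). \tag{2.1}$$
All our lower bounds on $\kappa_K$ also hold for the lower limit. Rescaling $Y$ gives $\kappa_K(b\Theta)=b^{-2}\kappa_K(\Theta)$.

The new estimate needs only the following consequence of $(\mathbf C_1)$ and $(\mathbf C_2)$:

$(\mathbf C_0)$ $\ \det\mathcal D\ge\lambda_*^p$ a.s. and $\mathbf E\operatorname{tr}\mathcal D<\infty$.

Let
$$w(y)=\frac{2}{1+\|y\|^2},\qquad \omega_p(\tau)=\int_{\|y\|<\tau}w^p(y)\,dy .$$
Stereographic projection gives $\omega_p(\infty)=\omega_p$. Fix $r,\tau>0$ and put $s=(\omega_p(\tau)/|\Theta^r|)^{1/p}$.

By Brenier (1991), there is a convex function $\psi_0$ whose gradient $T$ carries the measure $s^p\,dx$ on $\Theta^r$ to the measure $w^p\,dy$ on $\{\|y\|<\tau\}$. Replacing $\psi_0$ by the supremum of its affine minorants with slopes of norm at most $\tau$, we may assume that $\|T\|\le\tau$ a.e. on $\mathbb R^p$. By McCann (1997), the Alexandrov Hessian $\nabla T=\nabla^2\psi_0$ satisfies
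$$w^p(T)\det\nabla T=s^p\qquad\text{a.e. on }\Theta^r. \tag{2.2}$$
Set
$$c=p\lambda_*s,\qquad \beta=\frac{c^2(1+\tau^2)}{r^2},\qquad t=\frac{p\lambda_*}{d^2+p\lambda_*},$$
and define
$$\theta^*=Y-\frac{t}{t+\beta}\big(c\,T(Y)+\beta Y\big). \tag{2.3}$$
The map $T$ takes the place of the direction $Y/\|Y\|$ in Pchelintsev's estimate.

**Theorem 2.1.** *Let $p\ge1$ and let $(\mathbf C_0)$ hold. Then the estimate (2.3) dominates the LSE, with*
$$\sup_{\theta\in\Theta}\Delta(\theta)\le-\frac{t}{t+\beta}\,c^2. \tag{2.4}$$
*Consequently, $\kappa_K(\Theta)\ge\kappa_*(|\Theta|)$ for every compact $\Theta$ and every $K$.*

**Proof.** We use a risk bound for gradients of convex functions, proved in Section 5.1.

**Lemma 2.2.** *Suppose that $p\lambda_*\le\mathbf E\operatorname{tr}\mathcal D<\infty$. Let $\psi$ be a convex function on $\mathbb R^p$ with $\|\nabla\psi\|\le L$. Assume that for some $g>0$, almost surely,*
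$$2\operatorname{tr}(\mathcal D\nabla^2\psi)-\|\nabla\psi\|^2\ge g\qquad\text{a.e. on }\Theta^r.$$
*Then, with $\beta=(g+L^2)/r^2$, the estimate $Y-\frac t{t+\beta}(\nabla\psi(Y)+\beta Y)$ satisfies $\sup_\Theta\Delta\le-gt/(t+\beta)$.*

Condition $(\mathbf C_0)$ implies $\operatorname{tr}\mathcal D\ge p\lambda_*$. By the arithmetic–geometric mean inequality and (2.2), a.e. on $\Theta^r$,
$$\operatorname{tr}(\mathcal D\nabla T)\ge p\,(\det\mathcal D\,\det\nabla T)^{1/p}\ge\frac{p\lambda_*s}{w(T)}=\frac c2\,(1+\|T\|^2).$$
Thus Lemma 2.2 applies to $\psi=c\psi_0$ with $g=c^2$ and $L=c\tau$, and gives (2.4).

For fixed $r$ and $\tau$ we have $\beta/t=O(\lambda_*)$. Therefore $\kappa_K(\Theta)\ge p^2(\omega_p(\tau)/|\Theta^r|)^{2/p}$. It remains to let $r\to0$ and $\tau\to\infty$. ∎

We now show that the constant cannot be increased, even for sets whose radius is comparable to $|\Theta|^{1/p}$.

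**Theorem 2.3.** *Let $p\ge1$, $V>0$ and $\eta>0$. There exist a finite $K$ and a set $\Theta$, the closure of a smooth bounded domain, such that*
$$|\Theta|\le V,\qquad d\le\pi\,(V/\omega_p)^{1/p},\qquad \kappa_K(\Theta)<(1+\eta)\,\kappa_*(V).$$
*The last inequality holds even if the noise is known to be Gaussian with covariance $\lambda_*(I_p+vv')$, where $v$ is unknown and $\|v\|^2\le K-1$.*

**Proof.** We need three lemmas, proved in Sections 5.2–5.4. For a set $\mathcal M$ of positive definite matrices, define $\kappa_K(\Theta,\mathcal M)$ as in (2.1), but for the laws $\mathcal N_p(0,\lambda_*D)$ with $D\in\mathcal M$ and $\lambda_{\max}(D)\le K$. The first lemma turns arbitrary estimates into a solution of a system of differential inequalities.

**Lemma 2.4.** *Let $I_p\in\mathcal M$, let $\Theta$ have nonempty interior $\Omega$, and let $0\le\kappa<\infty$. If $\kappa_K(\Theta,\mathcal M)\ge\kappa$ for all $K$, then there is a field $h\in L^2_{\rm loc}(\Omega;\mathbb R^p)$ such that, in the sense of distributions,*
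$$2\operatorname{tr}(D\nabla h)\ge\kappa+\|h\|^2\quad\text{in }\Omega,\qquad\text{for all }D\in\mathcal M. \tag{2.5}$$

By Jensen's inequality, mollifying $h$ gives a smooth field that satisfies (2.5) pointwise on any prescribed compact subset of $\Omega$. Testing (2.5) for $D=I_p$ with $\chi^2$, where $\chi\in C_c^\infty(\Omega)$, gives
$$\int\|\chi h+2\nabla\chi\|^2\le4\int\|\nabla\chi\|^2-\kappa\int\chi^2. \tag{2.6}$$

**Lemma 2.5.** *For each $\kappa>p^2$ there is $\chi\in C_c^\infty(\mathbb R^p)$ such that*
$$4\int w^{-1}\|\nabla\chi\|^2<\kappa\int w\chi^2. \tag{2.7}$$

The third lemma shows that finitely many segments turn local monotonicity into approximate global monotonicity.

**Lemma 2.6.** *Let $N\subset\mathbb R^p$ be compact and $r,\gamma>0$. There is a connected compact set $S$, the union of $N^{3r}$ and finitely many segments with endpoints in $N^r$, with the following property. If a smooth field $h$ satisfies on $S$*
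$$2\operatorname{div}h\ge\|h\|^2\qquad\text{and}\qquad v'(\nabla h)v\ge0\ \text{ for all }v\in\mathbb R^p,$$
*then*
$$(h(x_2)-h(x_1))'(x_2-x_1)\ge-\gamma\|x_2-x_1\|\qquad\text{for all }x_1,x_2\in N. \tag{2.8}$$

By scaling we may take $V=\omega_p$, so that $\kappa_*(V)=p^2$. Put $\kappa=(1+\eta)p^2$ and choose $\chi$ by Lemma 2.5. Let $P$ be a closed ball whose interior contains the support of $\chi$. Fix $\alpha\in(0,1)$ so close to $1$ that (2.7) holds with $\alpha w$ in place of $w$.

*Step 1: a piecewise quadratic convex function.* Let $U$ be a smooth radial function with
$$\nabla U(y)=2\arctan(\|y\|)\,\frac{y}{\|y\|}.$$
Its Hessian has the radial eigenvalue $w(y)$ and the tangential eigenvalue $2\arctan(\|y\|)/\|y\|$. Hence $wI_p\le\nabla^2U\le2I_p$. Also $\max_P\|\nabla U\|<\pi$.

For $z\in P$ put
$$q_z(y)=U(z)+\nabla U(z)'(y-z)+\tfrac12\alpha w(z)\|y-z\|^2 .$$
Since $\alpha<1$ and $w$ is positive and uniformly continuous on $P$, there are $\rho>0$ and $b\in(0,1)$ such that
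$$b^2\|y-z\|^2\le U(y)-q_z(y)\le\|y-z\|^2\qquad(y,z\in P,\ \|y-z\|\le\rho).$$
Take a finite $\delta$-net $Z$ of $P$, with $\delta<b\rho$, and define
$$\tilde U(y)=\max\{q_z(y):\ z\in Z,\ \|y-z\|\le\rho\},\qquad y\in P.$$
The nearest point of the net gives $\tilde U\ge U-\delta^2$. Every maximizer therefore satisfies $\|y-z\|\le\delta/b<\rho$. It follows that, near each point, $\tilde U$ is the maximum of a fixed finite family of the $q_z$. So $\tilde U$ is continuous and convex.

Two distinct polynomials $q_z$ agree on a sphere, a hyperplane, a point or the empty set. Let $\Sigma$ be the union of these finitely many sets. The interior of $P$, with $\Sigma$ removed, splits into finitely many open cells, on each of which $\tilde U$ equals one polynomial $q_z$. On such a cell the map $X=\nabla\tilde U$ is affine, with
$$\nabla X=\bar wI_p,\qquad \bar w=\alpha w(z).$$
As $\delta\to0$, we have $\bar w\to\alpha w$ and $X\to\nabla U$ uniformly. Fix $\delta$ so small that $\bar w\le w$, $\sup\|X\|<\pi$ and
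$$\varepsilon_0:=\kappa\int\bar w\chi^2-4\int\bar w^{-1}\|\nabla\chi\|^2>0. \tag{2.9}$$

At almost every point of $\Sigma$ inside $P$, with respect to surface measure, let $\nu$ be a unit normal. Let $X^\pm$ be the limits of $X$ on the sides $\pm\nu$. Continuity of $\tilde U$ makes their tangential parts equal, and convexity fixes the sign of the normal jump. Thus
$$X^+-X^-=\ell\nu,\qquad \ell\ge0. \tag{2.10}$$

*Step 2: the set $\Theta$.* Let $N$ be the closure of the union of the images of the cells under $X$. The cells have boundaries of volume zero, so
$$|N|\le\int_P\bar w^p<\omega_p .$$
Choose $r>0$ such that $|N^{3r}|<\omega_p$ and $N^{3r}\subset\{\|x\|<\pi\}$. Let $A$ be the surface integral of $\chi^2$ over $\Sigma$, and choose $\gamma>0$ with $2\gamma A<\varepsilon_0$.

Let $S$ be given by Lemma 2.6. For $p\ge2$ its segments have volume zero, so $|S|<\omega_p$. For $p=1$ the same inequality holds because $S$ is a compact subset of $(-\pi,\pi)$ and $\omega_1=2\pi$. Take for $\Theta$ the closure of a smooth domain containing $S$, so close to $S$ that $|\Theta|<\omega_p$ and $d<\pi$.

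*Step 3: the bound for all estimates.* Let $\mathcal M=\{I_p+vv':v\in\mathbb R^p\}$, and suppose that $\kappa_K(\Theta,\mathcal M)\ge\kappa$ for all $K$. Lemma 2.4 and mollification give a smooth field $h$ satisfying (2.5) on $S$. Taking $v=0$, and then letting $\|v\|\to\infty$ in a fixed direction, we obtain
$$2\operatorname{div}h\ge\kappa+\|h\|^2,\qquad v'(\nabla h)v\ge0\qquad\text{on }S.$$
In particular, (2.8) holds.

Put $H=h\circ X$. Inside the cells,
$$2\operatorname{div}H\ge\bar w\,(\kappa+\|H\|^2).$$
On $\Sigma$, (2.8) and (2.10) give $(H^+-H^-)'\nu\ge-\gamma$. The Gauss–Green formula, applied in each cell, yields
$$\int\bar w\chi^2(\kappa+\|H\|^2)\le-4\int\chi H'\nabla\chi-2\int_\Sigma\chi^2(H^+-H^-)'\nu\le-4\int\chi H'\nabla\chi+2\gamma A.$$
Since
$$-4\chi H'\nabla\chi\le\bar w\chi^2\|H\|^2+4\bar w^{-1}\|\nabla\chi\|^2, \tag{2.11}$$
we get $\varepsilon_0\le2\gamma A$, contrary to the choice of $\gamma$.

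Therefore $\kappa_K(\Theta)\le\kappa_K(\Theta,\mathcal M)<\kappa$ for some finite $K$. ∎

The next theorem identifies the domains on which the classical constant survives.

**Theorem 2.7.** *Let $\Theta$ be the closure of a bounded Lipschitz domain $\Omega$, and let $K>1$. Then $\kappa_K(\Theta)\le4\Lambda(\Omega)$, with equality if and only if $\Omega$ is convex.*

**Proof.** Apply Lemma 2.4 with $\mathcal M=\{D:I_p\le D\le KI_p\}$ and any finite $\kappa\in[0,\kappa_K(\Theta)]$. The right side of (2.6) is nonnegative for all $\chi$, so $\kappa\le4\Lambda(\Omega)$.

Suppose that equality holds, and take $\kappa=4\Lambda(\Omega)$. Let $u>0$ be the first eigenfunction. Letting $\chi\to u$ in $H_0^1(\Omega)$ in (2.6), we find that $h=-2\nabla u/u$. This field gives equality in (2.5) for $D=I_p$. Subtracting that equality from (2.5) for $D=I_p+(K-1)ee'$, where $\|e\|=1$, shows that $\nabla^2\log u\le0$ in $\Omega$.

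Consequently, $u\ge\min(u(x),u(z))$ on every segment $[x,z]\subset\Omega$. The function $u$ is continuous on $\Theta$ and vanishes on the boundary. Hence the set of pairs $(x,z)$ with $[x,z]\subset\Omega$ is relatively closed in $\Omega\times\Omega$. It is also open and nonempty, so it is all of $\Omega\times\Omega$. Thus $\Omega$ is convex.

Conversely, let $\Omega$ be convex. Dilate it by a factor $b>1$ about an interior point, and let $u$ be the first eigenfunction of the dilated domain. By Brascamp and Lieb (1976), the function $\psi_1=-2\log u$ is convex. It satisfies
$$2\operatorname{tr}\nabla^2\psi_1-\|\nabla\psi_1\|^2=4\Lambda(\Omega)/b^2 .$$
Choose $r$ so that $\Theta^r$ lies in the dilated domain. Extend $\psi_1$ from $\Theta^r$ to a convex Lipschitz function on $\mathbb R^p$ by taking the supremum of its tangent planes. By $(\mathbf C_1)$, Lemma 2.2 applies to $\psi=\lambda_*\psi_1$ with $g=4\lambda_*^2\Lambda(\Omega)/b^2$, and again $\beta/t=O(\lambda_*)$. Let $\lambda_*\to0$ and then $b\to1$. ∎

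**Corollary 2.8.** *Let $V>0$ and $d_0\ge\pi(V/\omega_p)^{1/p}$. Then*
$$\inf\big\{\kappa_K(\Theta):\ K\ge1,\ |\Theta|\le V,\ d\le d_0\big\}=p^2(\omega_p/V)^{2/p}.$$
*For $p\ge2$ this is strictly less than the value $\kappa_K(\bar B)=4\Lambda(B)$ for a ball $B$ of volume $V$.*

**Proof.** The equality follows from Theorems 2.1 and 2.3.

For the second claim, take $V=\omega_p$ and centre $B$ at the origin. Define $f(\rho)$ by requiring $\omega_p(f(\rho))$ to equal the volume of the ball of radius $\rho$. The map $T(x)=f(\|x\|)x/\|x\|$ is locally Lipschitz in $B$ and satisfies (2.2) with $s=1$. As in Theorem 2.1, the field $h=pT$ satisfies
$$q:=2\operatorname{div}h-\|h\|^2\ge p^2.$$
For $p\ge2$, equality requires $df/d\rho=f/\rho$. This cannot hold for all $\rho$, because $f$ is unbounded. So $q>p^2$ on an open set.

Integration by parts gives $\int q\chi^2\le4\int\|\nabla\chi\|^2$ for $\chi\in C_c^\infty(B)$. Letting $\chi$ tend to the first eigenfunction and using Fatou's lemma, we obtain $4\Lambda(B)>p^2$. ∎

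The table compares the constants when $V$ is the volume of the unit ball.

| $p$ | Bound of Pchelintsev (2011) for the ball | Infimum over sets and $K$ | Exact value for the ball |
|---|---|---|---|
| 2 | 1 | 16 | 23.13 |
| 3 | 4 | 25.30 | 39.48 |
| 4 | 9 | 36.95 | 58.73 |

**Remark 2.1.** The number $K$ in Theorem 2.3 depends on $\eta$, and the proof gives no explicit value for it. We do not determine the infimum for a fixed $K>1$, or for smaller $d_0$.

## 3 Improved estimation under Ornstein–Uhlenbeck–Lévy noise

Consider the continuous time model of Pchelintsev (2011),
$$dy_t=\sum_{j=1}^p\theta_j\phi_j(t)\,dt+d\xi_t,\qquad d\xi_t=a\xi_t\,dt+du_t,\qquad \xi_0=0,\qquad 0\le t\le n,$$
where $n$ is an integer and $u_t=\varrho_1W_t+\varrho_2z_t$. Here $W$ is a Brownian motion and $z$ is an independent compound Poisson process with standard Gaussian jumps. The functions $\phi_j$ are one-periodic and orthonormal in $L_2[0,1]$. The LSE has components $\hat\theta_j=n^{-1}\int_0^n\phi_j\,dy_t$.

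**Theorem 3.1.** *Suppose that the $\phi_j$ are bounded and have mean zero, that $-\bar a\le a\le0$, and that $\varrho_1\ge\varrho>0$, with $\bar a$ and $\varrho$ known. Let*
$$b_n=\frac{2\pi}{\sqrt{4\pi^2+\bar a^2}}-\sqrt{\frac{\bar a}{2n}}>0 .$$
*Then the estimate (2.3), with $Y=\hat\theta$ and $\lambda_*=\varrho^2b_n^2/n$, satisfies (2.4) for every $\varrho_2$ and every jump intensity.*

**Proof.** Let $\|v\|=1$ and $f=\sum_jv_j\phi_j$. Then
$$v'(\hat\theta-\theta)=\frac1n\int_0^nF_n(s)\,du_s,\qquad F_n(s)=f(s)+a\int_s^ne^{a(t-s)}f(t)\,dt .$$
This variable has a finite second moment. Given the jump times, it is centred Gaussian with variance at least $\varrho^2n^{-2}\int_0^nF_n^2$. By Theorem 2.1, it suffices to show that $\int_0^nF_n^2\ge nb_n^2$. This is clear for $a=0$.

For $a<0$, let $F$ be the periodic function obtained by replacing $n$ with $\infty$ in $F_n$. Its Fourier coefficients are those of $f$ multiplied by $2\pi ik/(a+2\pi ik)$. Since $f$ has mean zero,
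$$\int_0^nF^2\ge\frac{4\pi^2n}{4\pi^2+\bar a^2}.$$
Moreover, $F(s)-F_n(s)=ae^{a(n-s)}J$, where $J=\int_0^\infty e^{at}f(t)\,dt$. Integration by parts and the bound $|\int_0^tf|\le1$ give $|J|\le1$. Hence $\int_0^n(F-F_n)^2\le\bar a/2$, and the triangle inequality completes the proof. ∎

**Remark 3.1.** Lemma 5.4 of Pchelintsev (2011) states $(\mathbf C_1)$ with $\lambda_*=\varrho_1^2/n$ and no such restrictions. Some restriction is needed: for $\phi_1\equiv1$ and $a<0$, the error $\hat\theta_1-\theta_1=\xi_n/n$ has variance $O(n^{-2})$. We claim no optimality in this section, since the whole trajectory carries more information than $\hat\theta$.

## 4 The exact improvement in an autoregression

Let the noise in (1.1) satisfy
$$\xi_k=\sum_{j<k}a_{kj}\xi_j+\sigma_k\varepsilon_k,\qquad k=1,\dots,p,$$
where the $\varepsilon_k$ are independent standard Gaussian variables. Let $\mathcal A(\lambda_*)$ be the family of these laws with arbitrary coefficients $a_{kj}$ and with $\prod_k\sigma_k^2\ge\lambda_*^p$. By the Cholesky decomposition, it consists of all centred Gaussian laws whose covariance has determinant at least $\lambda_*^p$.

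This family contains the stationary first order autoregression with innovation variance $\lambda_*$, for every coefficient $|a|<1$. Thus (2.3) dominates the LSE in that model for all $p$, with no further bound on $a$. Over the whole family, all convex bodies of the same volume are asymptotically equally hard.

**Proposition 4.1.** *For every compact convex set $\Theta$ with nonempty interior,*
$$\lim_{\lambda_*\to0}\lambda_*^{-2}\,G\big(\Theta,\mathcal A(\lambda_*)\big)=p^2(\omega_p/|\Theta|)^{2/p}.$$

**Proof.** The lower bound follows from (2.4), as in Theorem 2.1. For the upper bound, scale so that $|\Theta|=\omega_p$, and suppose that the upper limit is at least some finite $\kappa>p^2$. Lemma 2.4 gives a solution $h$ of (2.5) for $\mathcal M=\{D>0:\det D=1\}$.

Choose $\chi$ by Lemma 2.5 and an open ball $P$ containing its support. Since $\int_Pw^p<\omega_p$, there is an open convex set $\Omega_1$ of volume $\int_Pw^p$ whose closure lies in the interior of $\Theta$. After mollification, $h$ is smooth and satisfies (2.5) on that closure.

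Let $X$ be the Brenier map from $w^p\,dy$ on $P$ to Lebesgue measure on $\Omega_1$. Both densities are smooth and bounded away from zero and infinity, and the target is convex. Hence $X$ is $C^1$ in $P$ (Caffarelli 1992; Villani 2003, Theorem 4.14). Its Jacobian matrix is symmetric and positive definite, with $\det\nabla X=w^p$.

Thus $\nabla X/w\in\mathcal M$ at every point, and $H=h\circ X$ satisfies $2\operatorname{div}H\ge w(\kappa+\|H\|^2)$ in $P$. Multiply by $\chi^2$, integrate by parts, and use (2.11) with $w$ in place of $\bar w$. The result contradicts (2.7). ∎

## 5 Appendix

### 5.1 Proof of Lemma 2.2

Apply the identity of Stein (1981), conditionally on $\mathcal G$, to mollifications of $\psi$. Their gradients converge boundedly a.e. to $\nabla\psi$. Their Hessians are nonnegative and converge a.e. to the Alexandrov Hessian. By Fatou's lemma,
$$\mathbf E\,\xi'\nabla\psi(Y)\ge\mathbf E\operatorname{tr}\big(\mathcal D\nabla^2\psi(Y)\big).$$
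Put $m=\mathbf E\operatorname{tr}\mathcal D$. For $\theta\in\Theta$, the risk difference of the estimate $Y-\nabla\psi(Y)$ is therefore
$$\Delta_1=\mathbf E\big(\|\nabla\psi(Y)\|^2-2\xi'\nabla\psi(Y)\big)\le-g+(g+L^2)\,\mathbf P(\|\xi\|>r)\le-g+\beta m .$$
Since $t^2d^2=t(1-t)p\lambda_*\le t(1-t)m$, the risk difference of $(1-t)Y$ is
$$\Delta_2=t^2\|\theta\|^2-(2t-t^2)m\le-tm .$$
The estimate in the lemma is the average of these two estimates with weights $t/(t+\beta)$ and $\beta/(t+\beta)$. The claim follows from convexity of the loss, because the terms containing $m$ cancel. ∎

### 5.2 Proof of Lemma 2.4

Let $S_m$, $m\ge1$, be increasing compact subsets of $\Omega$ whose interiors exhaust $\Omega$. Fix $m$ and put $\kappa_m=\kappa-1/(2m)$. For arbitrarily small $\lambda_*$ there is an estimate $\tilde\theta$ such that
$$\Delta(\theta,D)\le-\kappa_m\lambda_*^2\qquad\text{for }\theta\in\Theta,\ D\in\mathcal M,\ D\le mI_p .$$
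Here $\Delta(\theta,D)$ is the risk difference under the noise $\xi\sim\mathcal N_p(0,\lambda_*D)$.

Projection onto the ball of radius $d$ does not increase the loss on $\Theta$. So we may assume that $\|\tilde\theta\|\le d$. With $f(y)=y-\tilde\theta(y)$, we then have, for every $x\in\mathbb R^p$,
$$\Delta(x,D)=\mathbf E\big(\|f(x+\xi)\|^2-2\xi'f(x+\xi)\big)\le(d+\|x\|)^2 .$$

Let $\zeta\sim\mathcal N_p(0,\lambda_*(mI_p-D))$ be independent of $\xi$. The set $S_m$ lies at a positive distance from the complement of $\Theta$. Gaussian tail bounds therefore give, uniformly in $x\in S_m$ and in $D$,
$$\mathbf E\,\Delta(x+\zeta,D)\le-\kappa_m\lambda_*^2+o(\lambda_*^2). \tag{5.1}$$

The sum $\xi+\zeta$ has the law $\mathcal N_p(0,m\lambda_*I_p)$. Hence the smooth field $F(x)=\mathbf Ef(x+\xi+\zeta)$ does not depend on $D$. Since $\mathbf E(\xi\,|\,\xi+\zeta)=m^{-1}D(\xi+\zeta)$, differentiation of the Gaussian density gives
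$$\mathbf E\,\xi'f(x+\xi+\zeta)=\lambda_*\operatorname{tr}(D\nabla F(x)).$$
By Jensen's inequality,
$$\mathbf E\,\Delta(x+\zeta,D)\ge\|F(x)\|^2-2\lambda_*\operatorname{tr}(D\nabla F(x)). \tag{5.2}$$
For a sufficiently small $\lambda_*$, (5.1) and (5.2) show that $h_m=F/\lambda_*$ satisfies
$$2\operatorname{tr}(D\nabla h_m)\ge\kappa-\tfrac1m+\|h_m\|^2\quad\text{on }S_m,\qquad D\in\mathcal M,\ D\le mI_p .$$

Inequality (2.6), with $\kappa-1/m$ in place of $\kappa$, bounds the sequence $(h_m)$ in $L^2_{\rm loc}(\Omega)$. Let $h$ be a weak limit of a subsequence. Test the last inequality with a nonnegative function from $C_c^\infty(\Omega)$. The left side converges, and the quadratic term is weakly lower semicontinuous. This gives (2.5). ∎

### 5.3 Proof of Lemma 2.5

We have $\nabla w=-w^2y$, and hence
$$\operatorname{div}(w^py)=\tfrac p2\,w^{p+1}(1-\|y\|^2).$$
The flux of $w^py$ through the sphere of radius $R$ is $O(R^{-p})$. Therefore $\int w^{p+1}\|y\|^2=\int w^{p+1}$, and the function $\chi_0=w^{p/2}$ satisfies
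$$4\int w^{-1}\|\nabla\chi_0\|^2=p^2\int w^{p+1}\|y\|^2=p^2\int w\chi_0^2 .$$
Let $\chi=\chi_0\varphi_R$, where $\varphi_R(y)=\varphi(y/R)$ and $\varphi$ is a smooth cutoff equal to $1$ near the origin. Since $\int w^{p-1}\|\nabla\varphi_R\|^2=O(R^{-p})$, both integrals in (2.7) converge to those for $\chi_0$ as $R\to\infty$. A large $R$ gives the claim. ∎

### 5.4 Proof of Lemma 2.6

We first bound $h$ on $N^r$, using only the assumptions on $N^{3r}$. For $x\in N^r$, the ball of radius $2r$ about $x$ lies in $N^{3r}$. Inequality (2.6) with $\kappa=0$ and a cutoff supported in this ball bounds $\int_{\|v\|\le r}\|h(x+v)\|^2dv$ in terms of $p$ and $r$. Monotonicity along the segment $[x,x+v]$ gives
$$\max\big(h(x)'v,\,0\big)\le r\|h(x+v)\|,\qquad\|v\|\le r .$$
Integrating over $v$, we obtain $\|h\|\le M$ on $N^r$, where $M$ depends only on $p$ and $r$.

Put $\delta=\min(1,\gamma/(8M))$. Choose a finite $\delta r$-net in $N^r$, and form $S$ by adding to $N^{3r}$ all segments between points of the net. This set is compact and connected.

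Let $x_1,x_2\in N$. If $\|x_2-x_1\|\le3r$, the segment between them lies in $N^{3r}$, and (2.8) is immediate. Otherwise let $e=(x_2-x_1)/\|x_2-x_1\|$. Choose points $z_1$ and $z_2$ of the net within $\delta r$ of $x_1+re$ and $x_2-re$, respectively. The broken line $x_1,z_1,z_2,x_2$ lies in $S$. Its three legs are positive multiples of vectors $e+v_i$, where
$$\|v_1\|\le\delta,\qquad\|v_2\|\le2\delta,\qquad\|v_3\|\le\delta .$$
The increment of $h$ along the $i$-th leg has norm at most $2M$ and a nonnegative inner product with $e+v_i$. Its inner product with $e$ is therefore at least $-2M\|v_i\|$. Summing over the legs gives
$$(h(x_2)-h(x_1))'e\ge-8M\delta\ge-\gamma,$$
which is (2.8). ∎

## References

Berestycki H., Nirenberg L., Varadhan S.R.S. (1994) The principal eigenvalue and maximum principle for second-order elliptic operators in general domains. Comm. Pure Appl. Math. 47:47–92

Berkhin P.E., Levit B.Ya. (1980) Second-order asymptotically minimax estimates for the mean of a normal population. Problems Inform. Transmission 16:212–229

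Bickel P.J. (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist. 9:1301–1309

Brascamp H.J., Lieb E.H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22:366–389

Brenier Y. (1991) Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. 44:375–417

Cabré X. (2015) Isoperimetric, Sobolev, and eigenvalue inequalities via the Alexandroff–Bakelman–Pucci method: a survey. arXiv:1507.04563

Caffarelli L.A. (1992) The regularity of mappings with a convex potential. J. Amer. Math. Soc. 5:99–104

Cordero-Erausquin D., Nazaret B., Villani C. (2004) A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities. Adv. Math. 182:307–332

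James W., Stein C. (1961) Estimation with quadratic loss. Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1:361–380

Levit B.Ya. (1980) On the second order asymptotically minimax estimates. Teor. Veroyatnost. i Primenen. 25:561–576

McCann R.J. (1997) A convexity principle for interacting gases. Adv. Math. 128:153–179

Pchelintsev E. (2011) Improved estimation in a non-Gaussian parametric regression. arXiv:1109.6493

Pchelintsev E.A., Pergamenshchikov S.M. (2017) Oracle inequalities for the stochastic differential equations. arXiv:1712.06454

Serre D. (2017) Divergence-free positive symmetric tensors and fluid dynamics. arXiv:1705.00331

Stein C. (1981) Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9:1135–1151

Villani C. (2003) Topics in Optimal Transportation. American Mathematical Society, Providence
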